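# Market equilibria for economies of scale in the amount produced

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jain, Vazirani and Ye (2005) used differential pricing to obtain equilibria when production gets cheaper with the number of consumers. We treat production that gets cheaper with the quantity made, and keep both profit maximization and cost recovery.

1. Take a network of single-output producers with increasing returns, one for each manufactured good. Suppose that technologies and preferences become convex when quantities are replaced by suitable powers of themselves. Under standard regularity conditions, there is a competitive equilibrium with individual volume discounts, and it lies in the core. This covers all acyclic networks of Cobb–Douglas or more complementary CES agents, however strong the returns to scale.

2. Take one-stage Fisher markets whose buyers have a common constant elasticity of substitution $\sigma$, and whose marginal costs fall no faster than $y^{-\kappa}$, where $0<\kappa<1$. If $\sigma\kappa\le1$, an equilibrium exists, and a convex program yields an $\epsilon$-equilibrium in time polynomial in the input size and $\log(1/\epsilon)$. If $\sigma\kappa>1$, the core can be empty, and deciding whether an equilibrium exists is NP-hard, even with a constant gap.

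## 1 Introduction

The theorem of Arrow and Debreu [1] needs convex production sets, so it excludes firms whose unit cost falls as they grow. Such a firm cannot maximize profit at a positive output under linear prices. Worse, Scarf [20] showed that an additive technology that is not a convex cone has an empty core for suitably chosen consumers. Jain, Vazirani and Ye [12] found a way around the difficulty for one kind of scale economy. Their trading cone lets a good become cheaper as more consumers share it, and differential prices then support the optimum of the Eisenberg–Gale program [6]. Costs in their model still scale linearly with quantity, and they note that economies in the amount produced are not covered.

Our first result is an existence theorem for this case. We allow many raw materials, supply chains, non-homothetic preferences and goods shared through trading cones. Each user of a manufactured good faces a concave tariff. In equilibrium every buyer gets an optimal bundle, and every producer makes the largest possible profit, which is zero. The allocation is therefore Pareto optimal and in the core.

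Apart from regularity conditions, the hypothesis is that preferences and technologies are convex in the variables $x_g^{\beta_g}$, for some exponents $0<\beta_g\le1$. This limits substitution between goods, and for complementary goods it allows returns of any degree. For given exponents, we show that every preference violating the hypothesis leads to an empty core in some market.

The proof starts from the fact that, in the new units, an ordinary private good is governed by an $\ell_r$ trading cone. Economies in the amount produced thus turn into economies in the number of consumers. The transformed producers earn fictitious profits, which we return to their customers along the supply chain. Increasing returns keep these rebates small enough to be absorbed into nonnegative tariffs.

Our second result is a dichotomy for one-stage markets with CES buyers. Let $\sigma$ be the elasticity of substitution and let $\kappa<1$ bound the elasticity of marginal cost. For $\sigma\kappa\le1$ we approximate an equilibrium in polynomial time, with a different cost function allowed for every good. For $\sigma\kappa>1$ it is NP-hard to distinguish markets that have an equilibrium from markets whose approximate core is empty. We give no polynomial time algorithm for general supply chains, although we obtain a convex program when the transformed Fisher market is homogeneous.

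Most earlier work on increasing returns weakens the equilibrium concept; see Quinzii's book [19]. Marginal cost pricing equilibria exist very generally [2], but firms may run losses, and all equilibria may be inefficient [10]. Kamiya [13] obtains efficiency through nonlinear pricing rules for public utilities. The core theorems of Scarf [20] and Sharkey [21] need the outputs obtainable from given inputs to form a convex set. This already fails for two goods with costs $\sqrt{y_1}$ and $\sqrt{y_2}$. Further sufficient conditions for a nonempty core appear in [11, 18]. The idea that inelastic demand can offset the curvature of costs is due to Dierker [4] and Quinzii [19], who used it to prove efficiency of marginal cost pricing. To our knowledge, neither equilibrium nor a nonempty core was known for networks of the generality treated here. On the computational side, Papadimitriou and Wilkens [16] proved hardness results for non-convex production. The recent extension of the Eisenberg–Gale approach by Tao, Xing and Zheng [23] assumes convex costs.

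We borrow several tools. Personalized commodities are due to Foley [7], and convexifying by a change of variables is the idea behind geometric programming [5]. Individual cost schedules appear in [15], and power-law price curves in [8]. Our program for CES buyers is modeled on those of Shmyrev [22] and of Kroer and Peters [14].

## 2 The model

A market has finite sets $N$ of buyers, $R$ of raw materials and $M$ of manufactured goods. Good $j\in M$ has one producer, also called $j$. The goods are $G=R\cup M$ and the *users* are $A=N\cup M$.

Buyer $i$ owns a strictly positive vector $w_i$ of raw materials, and $w=\sum_i w_i$. Her utility $u_i:\mathbf R^G_+\to\mathbf R$ is continuous and *increasing*: it is nondecreasing, and it rises strictly when all coordinates do. In a *Fisher market*, $w_i=e_iw$ with $\sum_i e_i=1$.

Producer $j$ has a continuous nondecreasing production function $f_j:\mathbf R^G_+\to\mathbf R_+$ with $f_j(0)=0$ and *economies of scale*:
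$$f_j(\lambda x)\ge\lambda f_j(x)\qquad\text{for all }\lambda\ge1 .$$
Delivering amounts $z=(z_a)_{a\in A}$ to the users takes an output of $\Gamma_j(z)$, where $\Gamma_j$ is a norm that is nondecreasing on $\mathbf R^A_+$. This describes the trading cone of the good. The sum gives an *exclusive* good, the maximum gives a *nonexclusive* good, and the Lovász extension of a polymatroid function gives the submodular goods of [12]. A *plan* of producer $j$ is a nonnegative pair $(z,x)$ with $\Gamma_j(z)\le f_j(x)$. If $(z,x)$ is a plan, so is $(\lambda z,\lambda x)$ for every $\lambda\ge1$.

An allocation gives each user $a$ a bundle $x_a\in\mathbf R^G_+$. We write $x_{*j}=(x_{aj})_{a\in A}$. The allocation is *feasible* if $\sum_a x_{ak}\le w_k$ for all $k\in R$, and $(x_{*j},x_j)$ is a plan for all $j\in M$. We make two regularity assumptions throughout:

- The set of feasible allocations is bounded.
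- Some feasible allocation has $\Gamma_j(x_{*j})<f_j(x_j)$ for all $j\in M$.

Both hold if the supply network is acyclic and each $f_j$ is positive on strictly positive vectors.

A *tariff* is a continuous, concave, nondecreasing function $T:\mathbf R_+\to\mathbf R_+$ with $T(0)=0$. A price system gives each user $a$ a tariff $T_{ag}$ for each good $g$. Raw materials have common linear prices, $T_{ak}(z)=p_kz$. We write $T_a(x)=\sum_gT_{ag}(x_g)$. An *equilibrium* is a price system and a feasible allocation $\bar x$ satisfying two conditions:

1. For each buyer, $T_i(\bar x_i)=p\cdot w_i$, and she strictly prefers no bundle $x$ with $T_i(x)\le p\cdot w_i$.
2. For each producer, the profit $\sum_aT_{aj}(z_a)-T_j(x)$ is at most zero on every plan, and is zero on the plan $(\bar x_{*j},\bar x_j)$.

Adding up the payments shows that every raw material with a positive price is fully used. In an *$\epsilon$-equilibrium*, the inequality in condition 1 is replaced by $T_i(x)\le(1-\epsilon)\,p\cdot w_i$, and everything else is unchanged.

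A nonempty coalition of buyers *blocks* an allocation if it can make all its members strictly better off, using all the technologies but only its own endowment. The *core* is the set of feasible allocations that no coalition blocks.

**Lemma 2.1.** *An equilibrium allocation is in the core and is Pareto optimal. No coalition blocks an $\epsilon$-equilibrium using only a $1-\epsilon$ fraction of its endowment.*

*Proof.* Let $x$ be feasible with raw materials $w'$. Adding condition 2 over all producers gives $\sum_{i\in N}T_i(x_i)\le p\cdot w'$. With condition 1 this proves both claims about blocking. For Pareto optimality, note that $u_i(x_i)\ge u_i(\bar x_i)$ implies $T_i(x_i)\ge p\cdot w_i$. Otherwise a slightly larger bundle would be affordable and better. ∎

A *CES function* with exponent $\rho$ and elasticity $\sigma=1/(1-\rho)$ has the form $(\sum_g v_g^{1-\rho}x_g^\rho)^{1/\rho}$. The sum runs over the nonempty set of goods that it *uses*, namely those with $v_g>0$. For $\sigma=0,1,\infty$ we mean $\min_g x_g/v_g$, the weighted geometric mean, and $\sum_g v_gx_g$, respectively.

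In a *one-stage market* the only raw material is money, which buyers do not consume. Buyer $i$ has $e_i$ dollars. Good $j$ is made from money alone, at cost $c_j=f_j^{-1}$. For $0<\kappa<1$, a cost $c$ has *curvature at most $\kappa$* if $c'$ is positive, continuous and nonincreasing on $(0,\infty)$, and $y^\kappa c'(y)$ is nondecreasing. With $\beta=1-\kappa$, such a cost is concave in $y$ and convex in $y^\beta$. Since $c(0)=0$, it satisfies
$$\beta c(y)\le yc'(y)\le c(y).\tag{2.1}$$
Positive combinations of powers $y^\alpha$ with $\beta\le\alpha\le1$ are examples.

A *$(\sigma,\kappa)$-market* is a one-stage market with exclusive goods, costs of curvature at most $\kappa$, and CES buyers of elasticity $\sigma$. Note that $\sigma\kappa\le1$ is equivalent to $\rho\le\beta$.

## 3 Obtaining an equilibrium from a change of units

Fix exponents $\beta_g\in(0,1]$ for $g\in G$, with $\beta_k=1$ for raw materials. Write $x^\beta=(x_g^{\beta_g})_{g\in G}$, and let $\xi\mapsto\xi^{1/\beta}$ be the inverse map. Define
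$$U_i(\xi)=u_i(\xi^{1/\beta}),\qquad F_j(\xi)=f_j(\xi^{1/\beta})^{\beta_j}.$$
The market is *$\beta$-convex* if every $U_i$ is quasi-concave and every $F_j$ is concave. When all exponents are $1$, this is the classical setting of convex preferences and constant returns. The following is our main theorem.

**Theorem 3.1.** *Every $\beta$-convex market satisfying the assumptions of Section 2 has an equilibrium. In particular, its core is nonempty.*

We first describe the market in the new units. For $\zeta\in\mathbf R^A_+$ put
$$\|\zeta\|_j=\Gamma_j(\zeta^{1/\beta_j})^{\beta_j}.$$
This function is homogeneous of degree one. Its unit ball is convex, since $\Gamma_j$ is convex and nondecreasing and $1/\beta_j\ge1$. Hence it is convex. For an exclusive good it is the $\ell_{1/\beta_j}$ norm. The plans of producer $j$ therefore correspond to the points of the closed convex set
$$Y_j=\{(\zeta,\xi)\ge0:\ \|\zeta\|_j\le F_j(\xi)\},$$
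which contains $0$.

We treat good $j$ delivered to user $a$ as a separate commodity with price $P_{aj}$. For raw materials, $P_{ak}=p_k$. Let $P_a=(P_{ag})_{g\in G}$. Given an allocation $\bar x$, the spending of user $a$ on good $g$ and the revenue of producer $j$ are
$$C_{ag}=P_{ag}\bar x_{ag}^{\beta_g},\qquad V_j=\sum_aC_{aj}.$$
In the next lemma, the seller of $g$ keeps a fraction $\theta_g$ of each payment and rebates the rest.

**Lemma 3.1.** *There are a feasible allocation $\bar x$, prices $P\ge0$ and numbers $\theta_g\in[\beta_g,1]$ such that, for all $j\in M$ and $i\in N$:*

*(a) $(\bar x_{*j},\bar x_j)$ maximizes $\sum_aP_{aj}z_a^{\beta_j}-P_j\cdot x^\beta$ over the plans of producer $j$;*

*(b) $\theta_jV_j=\sum_g\theta_gC_{jg}$;*

*(c) $\bar x_i$ maximizes $u_i$ subject to $P_i\cdot x^\beta\le P_i\cdot\bar x_i^\beta$;*

*(d) $\sum_g\theta_gC_{ig}=p\cdot w_i$.*

*Proof.* A *state* consists of bundles $\xi_i\ge0$ for the buyers and points $(\zeta_{*j},\xi_j)\in Y_j$ for the producers. It is *attainable* if $\xi_{aj}\le\zeta_{aj}$ for all $a\in A$, $j\in M$, and $\sum_a\xi_{ak}\le w_k$ for all $k\in R$. In that case $\xi^{1/\beta}$ is a feasible allocation. So attainable states are bounded. We confine all states to a box whose upper bounds no attainable state reaches.

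Let the prices range over the unit simplex. Let $\theta$ range over $\Theta=\prod_g[\beta_g,1]$, and let $\alpha$ range over the probability vectors on $N$. For any state, put $C_{ag}=P_{ag}\xi_{ag}$ and $V_j=\sum_aC_{aj}$. Let $\Pi$ be the positive part of the total profit $\sum_j(P_{*j}\cdot\zeta_{*j}-P_j\cdot\xi_j)$, and give buyer $i$ the income $I_i=p\cdot w_i+\alpha_i\Pi$. Consider the following responses.

- The prices maximize the value of excess demand.
- Each producer maximizes profit within the box.
- Buyer $i$ picks a bundle in the box that costs at most $I_i$ and is at least as good as every bundle in the box costing strictly less than $I_i$. This follows Debreu [3].
- The pair $(\theta,\alpha)$ minimizes
$$\sum_j\Big|\theta_jV_j-\sum_g\theta_gC_{jg}\Big|+\sum_i\Big|\alpha_i\Pi-\sum_g(1-\theta_g)C_{ig}\Big|.\tag{3.2}$$

Each response has nonempty convex values and a closed graph. Take a fixed point, which exists by Kakutani's theorem.

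All profits are nonnegative because $0\in Y_j$, so $\Pi$ is the total profit. Adding the budget constraints shows that excess demand has value at most zero. By the choice of prices, no commodity is in excess demand. The state is thus attainable and does not touch the upper bounds of the box. By convexity, each producer maximizes profit over all of $Y_j$.

We claim that $p\ne0$. Otherwise some $P_{aj}$ with $j\in M$ is positive. Take the allocation $x$ of the second regularity assumption, and put $z_{aj}=x_{aj}+\delta$. For small $\delta>0$, every $(\lambda z_{*j},\lambda x_j)$ with $\lambda\ge1$ is a plan. When $p=0$, the total profit of these plans is at least
$$\sum_{a\in A,\,j\in M}P_{aj}\lambda^{\beta_j}\big(z_{aj}^{\beta_j}-x_{aj}^{\beta_j}\big).$$
This is unbounded in $\lambda$, a contradiction. So $p\neq 0$, and every $I_i$ is positive.

Buyer $i$ spends all of $I_i$, since otherwise she could slightly raise every coordinate. Suppose she strictly prefers an affordable bundle $\xi'$. Shrinking it slightly, we may assume that it costs less than $I_i$. A point close to $\xi_i$ on the open segment from $\xi_i$ to $\xi'$ costs less than $I_i$ and is at least as good as $\xi_i$. Raising all its coordinates slightly gives a contradiction. This proves (c) for $\bar x=\xi^{1/\beta}$.

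Since all incomes are spent, excess demand has value zero. So $\zeta_{aj}=\xi_{aj}$ whenever $P_{aj}>0$. Lowering every $\zeta_{aj}$ to $\xi_{aj}$ therefore leaves profits unchanged, which proves (a).

It remains to show that the minimum of (3.2) is zero. Profits are nonnegative, so $\sum_gC_{jg}\le V_j$. Scaling the plan of $j$ by $\lambda\ge1$ gives the profit $\lambda^{\beta_j}V_j-\sum_g\lambda^{\beta_g}C_{jg}$. This is largest at $\lambda=1$, so $\beta_jV_j\le\sum_g\beta_gC_{jg}$. These two inequalities show that
$$\theta_j\mapsto\frac{1}{V_j}\sum_g\theta_gC_{jg}\qquad(j\in M)$$
maps $\Theta$ into itself. Here we use the value $1$ if $V_j=0$, in which case all $C_{jg}$ vanish. At a fixed point $\theta^*$ of this map, the first sum in (3.2) is zero. Moreover,
$$\Pi=\sum_j\Big((1-\theta^*_j)V_j-\sum_g(1-\theta^*_g)C_{jg}\Big)=\sum_{i\in N}\sum_g(1-\theta_g^*)C_{ig},$$
because rebates between producers cancel. So some $\alpha^*$ makes the second sum zero too. Hence (3.2) vanishes at our fixed point. This gives (b), and together with $\sum_gC_{ig}=I_i$ it gives (d). ∎

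After the rebate, user $a$ pays
$$L_{ag}(z)=P_{ag}z^{\beta_g}-(1-\theta_g)C_{ag}$$
for $z$ units of good $g$. This is negative for small $z$, so it could subsidize users outside a coalition, and it does not yet prove anything about the core. We replace it by
$$T_{ag}(z)=\max_{0\le s\le1}\Big(P_{ag}s^{1-\beta_g}z^{\beta_g}-s(1-\theta_g)C_{ag}\Big),\tag{3.3}$$
with $s^0=1$. The expression being maximized is jointly concave in $(s,z)$, so $T_{ag}$ is a tariff. It is linear up to a threshold, and equals $L_{ag}$ beyond it. For raw materials it is $p_kz$. By definition,
$$T_{ag}(z)\ge sL_{ag}(z/s)\qquad\text{for }0<s\le1.\tag{3.4}$$
Since $\theta_g\ge\beta_g$, the function $s^{1-\beta_g}-s(1-\theta_g)$ is nondecreasing on $[0,1]$. Therefore
$$T_{ag}(\bar x_{ag})=L_{ag}(\bar x_{ag})=\theta_gC_{ag}.\tag{3.5}$$
We write $L_a(x)=\sum_gL_{ag}(x_g)$.

**Lemma 3.2.** *If $\bar x$, $P$ and $\theta\in\Theta$ satisfy (a) and (b), then the tariffs (3.3) satisfy condition 2 of equilibrium.*

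*Proof.* By (3.5) and (b), the given plan of producer $j$ makes zero profit under both $L$ and $T$. Profit under $L$ differs by a constant from the objective in (a). So every plan $(z,x)$ satisfies
$$\sum_aL_{aj}(z_a)\le L_j(x).\tag{3.6}$$
If $\beta_j=1$ or $V_j=0$, then $T_{aj}=L_{aj}$ for all $a$, and we are done because $T_j\ge L_j$.

Otherwise, drop the subscript $j$ from $\beta_j,\theta_j,V_j,\Gamma_j,P_{aj}$ and $\bar x_{aj}$, so that $\bar x$ now denotes the vector of deliveries. Any nonzero delivery vector $z'$ can be rescaled to need the output $\Gamma(\bar x)$. So (a) gives
$$\sum_aP_a(z'_a)^\beta\le V\big(\Gamma(z')/\Gamma(\bar x)\big)^\beta .$$
For any $z\ge0$, put $t=\Gamma(z)/\Gamma(\bar x)$ and take $z'=\bar x+\tau z$. Then
$$\sum_aP_a(\bar x_a+\tau z_a)^\beta\le V(1+\tau t)^\beta,$$
with equality at $\tau=0$. Let $\tau\downarrow0$. Since $\beta<1$, taking $z$ to be a unit vector shows that $P_a=0$ whenever $\bar x_a=0$. Let $\mu_a=P_a\bar x_a^\beta/V$, so that $\sum_a\mu_a=1$, and omit the users with $\mu_a=0$, whose tariffs vanish. Comparing derivatives gives
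$$\sum_a\mu_a z_a/\bar x_a\le t.$$

Now let $(z,x)$ be a plan. Let $s_a$ attain the maximum in (3.3) at $z_a$, and put $s=\sum_a\mu_as_a$. By Jensen's inequality for the concave function $(s,y)\mapsto s^{1-\beta}y^\beta$,
$$\sum_aT_{aj}(z_a)=V\sum_a\mu_a\Big(s_a^{1-\beta}(z_a/\bar x_a)^\beta-s_a(1-\theta)\Big)\le V\big(s^{1-\beta}t^\beta-s(1-\theta)\big).$$
If $s=0$ the right side is zero and we are done. Otherwise it equals $s\sum_aL_{aj}(t\bar x_a/s)$.

The pair $(t\bar x,x)$ is a plan, because $\Gamma(t\bar x)=\Gamma(z)$. By economies of scale, so is $(t\bar x/s,\,x/s)$. Applying (3.6) to this plan, and then (3.4), we get
$$\sum_aT_{aj}(z_a)\le sL_j(x/s)\le T_j(x).\qquad∎$$

*Proof of Theorem 3.1.* Take the data of Lemma 3.1 and the tariffs (3.3). Lemma 3.2 gives condition 2. By (3.5) and (d), $T_i(\bar x_i)=L_i(\bar x_i)=p\cdot w_i$. If $T_i(x)\le p\cdot w_i$, then $L_i(x)\le L_i(\bar x_i)$, which says that $P_i\cdot x^\beta\le P_i\cdot\bar x_i^\beta$. So (c) gives condition 1. The core is nonempty by Lemma 2.1. ∎

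**Remark:** For an exclusive good, (a) forces $C_{aj}$ to be proportional to $\bar x_{aj}$. All users of the good then pay the same average price in equilibrium.

**Corollary 3.1.** *Let the supply network be acyclic. Let each buyer have a CES utility, and let each $f_j$ be a positive multiple of the $r_j$-th power of a CES function, with $r_j\ge1$. Put $D_k=1$ for raw materials and $D_j=r_j\max\{D_g: j\text{ uses }g\}$. If each user's CES exponent satisfies $\rho_aD_g\le1$ for all goods $g$ that she uses, an equilibrium exists. In particular, one exists for all values of the $r_j$ if no elasticity of substitution exceeds $1$.*

*Proof.* Take $\beta_g=1/D_g$. For a user $a$, let $b$ be the least $\beta_g$ among the goods she uses. The $b$-th power of her CES function is a CES function, with exponent $\rho_a/b\le1$, of the concave functions $\xi_g^{b/\beta_g}$. So it is concave in $\xi$. For a buyer this function is $U_a^b$. For a producer it is a multiple of $F_a$, because $r_a\beta_a=b$. ∎

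Set-up costs make a technology discontinuous, but they can be reached by a limit.

**Corollary 3.2.** *In a one-stage market with costs of curvature at most $\kappa<1$, add a set-up cost $K_j\ge0$ for making any positive amount of good $j$. Suppose that each $u_i(\xi^{1/\beta})$ is quasi-concave for every common exponent $\beta\in(0,1]$, as it is for CES utilities with $\sigma\le1$. Then the core is nonempty.*

*Proof.* For $\beta\le1-\kappa$, the cost $K_jy^\beta+c_j(y)$ has curvature at most $1-\beta$. With these costs the market is $\beta$-convex, so it has a core allocation. These allocations are uniformly bounded. Let $\bar x$ be a limit point as $\beta\to0$. It is feasible, since $y^\beta\to1$ for each good whose limiting output is positive. Suppose a coalition blocks $\bar x$. After shrinking its bundles slightly, it blocks with money to spare. It then blocks the approximating allocations for small $\beta$, a contradiction. ∎

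## 4 The convex programs yielding equilibrium

We begin with the analogue of the Eisenberg–Gale program. Theorem 3.1 of [12] says that a continuous, monotone, quasi-concave, homothetic function vanishing at $0$ has a monotone transformation that is log-concave and homogeneous of degree one. When the $U_i$ are homothetic, we assume that this transformation has been applied.

**Theorem 4.1.** *Consider a $\beta$-convex Fisher market in which each $U_i$ is homothetic and each $F_j$ is homogeneous of degree one. Every optimal solution of the convex program*
$$\begin{aligned}\text{maximize}\quad&\textstyle\sum_ie_i\log U_i(\xi_i)\\ \text{subject to}\quad&\forall j:\ (\zeta_{*j},\xi_j)\in Y_j\\&\forall a,j:\ \xi_{aj}\le\zeta_{aj}\\&\forall k:\ \textstyle\sum_a\xi_{ak}\le w_k\\&\xi\ge0\end{aligned}\tag{4.7}$$
*gives an equilibrium allocation $\xi^{1/\beta}$. The tariffs are $P_{ag}z^{\beta_g}$, where $P$ consists of the multipliers of the second and third sets of constraints.*

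*Proof.* The second regularity assumption gives a point at which those constraints are strict and all utilities are positive. So multipliers exist. At an optimum each producer maximizes profit over the cone $Y_j$, and hence earns zero. Each buyer maximizes $e_i\log U_i(\xi)-P_i\cdot\xi$. This gives (c), and by homogeneity it gives $P_i\cdot\xi_i=e_i$. Complementary slackness then gives (a) and $p\cdot w=\sum_ie_i=1$. So (a)–(d) hold with $\theta=1$, and the proof of Theorem 3.1 applies. ∎

This covers the networks of Corollary 3.1 in which the goods used by any one user have the same $D_g$. When goods have different returns to scale, rebates are needed and (4.7) gives the wrong budgets. For CES buyers we can handle arbitrary costs with a program in spending variables.

Fix rational $\sigma$ and $\kappa$. The input consists of rational weights $v_{ij}$ and budgets $e_i$, and procedures that evaluate $c_j$ and $c_j'$ to any number of bits in polynomial time. The input size $\ell$ is also assumed to bound $|\log c_j(1)|$.

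**Theorem 4.2.** *If $\sigma\kappa\le1$, every $(\sigma,\kappa)$-market has an equilibrium. An $\epsilon$-equilibrium can be computed in time polynomial in $\ell$ and $\log(1/\epsilon)$.*

Put $\beta=1-\kappa$ and $E=\{(i,j):v_{ij}>0\}$, and discard goods that no buyer uses. The variable $b_{ij}$, for $(i,j)\in E$, is the money that buyer $i$ spends on good $j$. Positive values of these variables determine
$$B_j=\sum_ib_{ij},\qquad y_j=c_j^{-1}(B_j),\qquad m_j=c_j'(y_j),\qquad \bar x_{ij}=y_jb_{ij}/B_j .$$
Producer $j$ receives $B_j$ dollars as input. The algorithm outputs a rational $b$, from which the allocation and the tariffs follow by explicit formulas.

Define $g_j(B)=y\,c_j'(y)^\sigma$, where $y=c_j^{-1}(B)$. The program is
$$\begin{aligned}\text{minimize}\quad&\Phi(b)=\sum_{(i,j)\in E}b_{ij}\log\frac{b_{ij}}{v_{ij}B_j}+\sum_j\int_0^{B_j}\log g_j(t)\,dt\\ \text{subject to}\quad&\forall i:\ \textstyle\sum_jb_{ij}=e_i,\qquad b\ge0 .\end{aligned}\tag{4.8}$$
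The first sum is convex, by joint convexity of relative entropy. The second is convex because $g_j=y^{1-\sigma\kappa}(y^\kappa c_j')^\sigma$ is nondecreasing. Differentiating gives
$$\partial_{ij}\Phi=\log\big(\bar x_{ij}m_j^\sigma/v_{ij}\big).$$
Put $\Delta_{ij}=\partial_{ij}\Phi-\min_{j'}\partial_{ij'}\Phi$ and $\gamma_i(b)=\sum_jb_{ij}\Delta_{ij}$.

**Lemma 4.1.** *Let $b>0$ be feasible for (4.8), with $\gamma_i(b)<\beta\epsilon e_i$ for all $i$. Then $\bar x$ is an $\epsilon$-equilibrium allocation.*

*Proof.* Give money the price $1$. Put
$$P_{ij}=m_j\bar x_{ij}^{1-\beta}/\beta\quad\text{for }(i,j)\in E,\qquad\theta_j=\beta B_j/(m_jy_j),$$
and let all other prices be zero. By (2.1), $\theta_j\in[\beta,1]$. Also $\theta_jC_{ij}=b_{ij}$, which gives (b) and (d).

Consider deliveries $z$ of good $j$ with total $Z$. By Hölder's inequality, the revenue $\sum_iP_{ij}z_i^\beta$ is at most $m_jy_j^{1-\beta}Z^\beta/\beta$, with equality at $\bar x_{*j}$. Convexity of $c_j$ in $y^\beta$ gives
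$$c_j(Z)\ge c_j(y_j)+m_jy_j^{1-\beta}(Z^\beta-y_j^\beta)/\beta .$$
So (a) holds, and by Lemma 3.2 the tariffs (3.3) satisfy condition 2.

Fix a buyer $i$, and let $j$ range over the goods she uses. Put $x^0_j=\bar x_{ij}\exp(-\Delta_{ij})$. Then $x^0\le\bar x_i$, and $x_j^0$ is proportional to $v_{ij}m_j^{-\sigma}$.

Suppose that $u_i(z)\ge u_i(\bar x_i)$, so that $u_i(z)\ge u_i(x^0)$. This says that the ratios $z_j/x_j^0$ have power mean of order $\rho$ at least $1$, under weights proportional to $m_jx^0_j$. Since $\beta\ge\rho$, their power mean of order $\beta$ is at least $1$ too. Hence
$$\sum_jm_j\bar x_{ij}^{1-\beta}z_j^\beta\ \ge\ \sum_jm_jx_j^0\ \ge\ \sum_jm_j\bar x_{ij}(1-\Delta_{ij})\ \ge\ \sum_jm_j\bar x_{ij}-\gamma_i(b).$$
The last step uses $m_j\bar x_{ij}\le b_{ij}$, which follows from (2.1). Therefore
$$T_i(z)\ge L_i(z)\ge e_i-\gamma_i(b)/\beta>(1-\epsilon)e_i .\qquad∎$$

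*Proof of Theorem 4.2.* The market is $\beta$-convex, so Theorem 3.1 gives existence. For the algorithm, put $\gamma=\beta\epsilon\min_ie_i$. By Lemma 4.1 it suffices to find $b>0$ with $\sum_i\gamma_i(b)<\gamma$.

Let $Q$ be the feasible region of (4.8) with the added constraints $b_{ij}\ge\delta$. Let $d$ be an upper bound on its diameter. By (2.1), the partial derivatives of $\Phi$ on $Q$ are bounded by some $W=O(\ell+\log(1/\delta))$. They can be computed to any precision, using bisection for $c_j^{-1}$. Since $g_j$ is nondecreasing and $c'_j$ is nonincreasing, (2.1) also shows that $\log g_j$ is a $(1/\beta)$-Lipschitz function of $\log B$. So $\nabla\Phi$ has a Lipschitz constant $\Lambda=O(|E|/\delta)$ on $Q$. Choose $\delta$, with polynomially many bits, so that $2\delta|E|\le\min_ie_i$ and $2W\delta|E|\le\gamma/4$.

Suppose that $b\in Q$ has $\sum_i\gamma_i(b)\ge\gamma/2$. Let each buyer move all her spending above $\delta$ to a good with least partial derivative. This gives $b'\in Q$ with $\nabla\Phi(b)\cdot(b-b')\ge\gamma/4$. Moving the fraction $\tau=\min\{1,\gamma/(4\Lambda d^2)\}$ of the way to $b'$ lowers $\Phi$ by at least $\tau\gamma/8$. So every point of $Q$ whose value is less than $\min_Q\Phi+\tau\gamma/8$ has $\sum_i\gamma_i(b)<\gamma/2$.

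Run the ellipsoid method [9] in the affine hull of $Q$, cutting along the gradient at feasible centers. It visits such a point within polynomially many steps. Approximate gradients suffice, since an error of norm $\eta$ costs at most $\eta d$ in the objective. At each feasible center we estimate $\sum_i\gamma_i(b)$ to within $\gamma/4$, and stop when the estimate is below $3\gamma/4$. The integrals in $\Phi$ are never evaluated. ∎

## 5 Substitution and the empty core

We now show that the restrictions on preferences are needed. The first statement is general, and uses the familiar cycle of three coalitions.

**Theorem 5.1.** *Let $u$ be a continuous increasing function of $n$ goods. Let $\beta\in(0,1]^n$ be such that $U(\xi)=u(\xi^{1/\beta})$ is not quasi-concave. Then there is a market with an empty core in which each of three buyers has utility $u$ for her own copy of the $n$ goods. These goods carry the exponents $\beta$, and all other hypotheses of Theorem 3.1 hold.*

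*Proof.* By continuity, there is a segment of strictly positive vectors with $U$ equal at the two ends and strictly smaller between them. Move one end slightly inward. This gives endpoints $\xi',\xi''$ for which $\phi(t)=U(t\xi'+(1-t)\xi'')$ satisfies
$$\max_{[1/3,\,2/3]}\phi<\phi(0),\qquad\max_{[0,\,2/3]}\phi<\phi(1).$$

Take indices modulo $3$. There is one unit of each of three raw materials. Buyer $i$ owns $1-2\delta$ of material $i$ and $\delta$ of the other two. Service $i$ is a nonexclusive good with exponent $1$, and its output $t_i$ is the minimum of its inputs of materials $i$ and $i+1$. Buyer $i$'s copy of good $g$ is made from services $i$ and $i-1$, with production function $(t_i\xi'_g+t_{i-1}\xi''_g)^{1/\beta_g}$. All the $F_j$ are concave.

In any feasible allocation, $t_i+t_{i-1}\le1$, and buyer $i$ has utility at most $U(t_i\xi'+t_{i-1}\xi'')$. On its own, the pair $\{i,i+1\}$ can secure the utilities $U((1-\delta)\xi')$ and $U((1-\delta)\xi'')$. These tend to $\phi(1)$ and $\phi(0)$ as $\delta\to0$.

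At most one $t_i$ exceeds $2/3$, so we may assume that $t_2,t_3\le2/3$. By monotonicity, buyer 2 has utility at most $\max_{[0,2/3]}\phi$, and buyer 3 has utility at most $\max_{[1/3,2/3]}\phi$. For small $\delta$, the pair $\{2,3\}$ blocks. ∎

For CES buyers, the failure occurs already in one-stage markets with exclusive goods, at every point beyond the threshold. We use a theorem of Petrank [17]: for some $\gamma_0>0$, it is NP-hard to distinguish 3-uniform hypergraphs that have a perfect matching from those in which every matching misses at least a $\gamma_0$ fraction of the vertices.

**Theorem 5.2.** *Fix rational $\kappa\in(0,1)$ and $\sigma>1/\kappa$, with $\sigma$ rational or infinite. There is an $\epsilon>0$ for which it is NP-hard to distinguish the following two kinds of $(\sigma,\kappa)$-market:*

*(i) markets that have an equilibrium;*

*(ii) markets in which every feasible allocation is blocked by at most three buyers, using only a $1-\epsilon$ fraction of their money.*

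*Markets of the second kind exist with four buyers.*

*Proof.* Put $\beta=1-\kappa$, $r=1/\beta>1$ and $q=\rho/\beta>1$. Let $\eta>0$ be a small rational constant, and put $\epsilon=\eta^2$. Constants in $O(\cdot)$ depend only on $\sigma$ and $\kappa$.

Given a 3-uniform hypergraph on $n$ vertices, make each vertex a buyer with one dollar. Each edge $h$ is a good with cost $3(y/3)^\beta$, used by its three members. Each buyer also uses a personal good with cost $y^\beta/(1-\eta)$. All positive weights equal $1$.

Work in the units $\xi=x^\beta$. We may take the utility of buyer $i$ to be $U_i=u_i^\beta=\|\xi_i\|_q$, the norm being over the goods she uses. Her personal good costs $\xi_{i0}/(1-\eta)$. Supplying $\xi_h=(\xi_{ih})_{i\in h}$ costs $3\mu(\xi_h)$, where $\mu$ is the power mean of order $r$.

Suppose there is a perfect matching. Give each buyer one unit of her matching edge. Charge her $z^\beta$ for each of her edge goods, the production cost for her personal good, and nothing for other goods. No producer can make a profit, since $\sum_{i\in h}\xi_{ih}\le3\mu(\xi_h)$, and each producer breaks even. No buyer can do better, since $\|\xi_i\|_q\le\|\xi_i\|_1$. This is an equilibrium.

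Now suppose that the hypergraph has a fractional perfect matching, and that some feasible allocation is not blocked as in (ii). We show that some matching misses only $O(\eta n)$ vertices.

Put $W_i=U_i/(1-\epsilon)$. No single buyer blocks, so $W_i\ge1-\eta$. No edge blocks, so $\mu(W_h)\ge1$ for every edge $h$. Otherwise its members could buy the amounts $W_i(1-\epsilon)^2/\mu(W_h)$ divided by $1-\epsilon$, that is, $U_i/\mu(W_h)>U_i$, for $3(1-\epsilon)$ dollars.

We claim that $\sum_{i\in h}W_i\ge3-O(\eta^2)$. This is immediate if some member has $W_i\ge1+2\eta$. Otherwise all three values lie in $[1-\eta,1+2\eta]$, and the claim follows from $\sum_{i\in h}W_i^r\ge3$ by Taylor expansion at $1$. Averaging over the fractional perfect matching gives
$$\sum_iU_i\ge n-O(\eta^2n).$$

Call $\xi_{ig}$ the *mass* of buyer $i$ on good $g$, and let $S_i=\|\xi_i\|_1$. The total cost is at most $n$, so
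$$\sum_h\Big(3\mu(\xi_h)-\sum_{i\in h}\xi_{ih}\Big)+\sum_i(S_i-U_i)+\eta\sum_i\xi_{i0}\ \le\ n-\sum_iU_i=O(\eta^2n).\tag{5.9}$$
All terms on the left are nonnegative. In particular, the personal goods carry mass $O(\eta n)$.

Call a coordinate $\xi_{ig}$ *light* if it is at most $S_i/2$, and let $\lambda_i$ be the total light mass of buyer $i$. Then
$$U_i^q\le S_i^{q-1}\big(S_i-(1-2^{1-q})\lambda_i\big),$$
and so $S_i-U_i\ge(1-2^{1-q})\lambda_i/q$. By (5.9), the total light mass is $O(\eta^2n)$.

Consider an edge with a light coordinate. If that coordinate carries at least a sixth of the edge's mass, the edge's mass is at most six times its light mass. If it carries less, then the edge's term in (5.9) is at least a constant times its mass. This follows by homogeneity and compactness, since $r>1$ and $\mu$ equals the arithmetic mean only on constant vectors. So the edges with a light coordinate carry total mass $O(\eta^2n)$.

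The remaining edges form a matching, because each buyer has at most one coordinate that is not light. A buyer missed by this matching has mass $S_i\ge U_i\ge1/2$. All of it lies on her personal good or on edges with a light coordinate. Hence at most $C\eta n$ buyers are missed, for a constant $C$.

Choose $\eta$ so that $C\eta<\min\{\gamma_0,1/4\}$. The hypergraph of all triples on four vertices has a fractional perfect matching, and every matching in it misses a vertex. So it gives a market of kind (ii) with four buyers. For the reduction, test by linear programming whether Petrank's instance has a fractional perfect matching. If it does, output its market. If it does not, output the four-buyer market. ∎

By Lemma 2.1, a market of kind (ii) has no $\epsilon$-equilibrium under any tariffs, and its core is empty. So the threshold in Theorem 4.2 is exact.

### 5.1 An application to pricing networks bought in bulk

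In the network market of [12], links have fixed capacities. Suppose instead that capacity must be built, and that link $j$ has a cost $c_j$ of curvature at most $\kappa<1$. Receivers have budgets and belong to broadcast sessions. Receivers in one session can share capacity, and different sessions cannot. The trading cone of link $j$ is therefore given by
$$\Gamma_j(z)=\sum_{\text{sessions }S}\ \max_{i\in S}z_i ,$$
where any other user counts as a session of its own.

If each receiver has a fixed path, her rate is the least capacity she holds along it, which is a CES utility with $\sigma=0$. Theorem 3.1 then gives link tariffs that recover the cost of every link and that no entrant can profitably undercut. No group of receivers gains by building its own network. When each session has one receiver, Theorem 4.2 computes an $\epsilon$-equilibrium in polynomial time.

If receivers may choose their routes, these guarantees fail. Take the market of Theorem 5.2 with $\sigma=\infty$. Make each good a link out of the sender, and join its far end by free links to the buyers who use that good. Put each buyer in her own session. Her maximum flow is then her linear utility. So with free routing the core can be empty, and deciding whether an equilibrium exists is NP-hard.
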